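\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ph}{\widehat{p}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\done}{\hfill$\square$}

\title{A Short Proof of the Optimality of Top-Down Search for Minimum Description Length Discretization in Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A node of a Bayesian network with $m_1$ ordered values can be discretized in $2^{m_1-1}$ ways, which Friedman and Goldszmidt rank by description length. Corcoran, Tran and Levine showed that, for large samples having a ``correct'' discretization, $m_1-1$ comparisons suffice to find the best score, and that this score belongs to the correct discretization. In this paper we read both facts from a single limit. After centering and scaling, the score of a discretization tends to minus the number of thresholds it removes if all of them are superfluous, and to infinity otherwise. The proof treats all graphs and all discretizations together, and the only inequality it needs is $\ln t\le t-1$.
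\end{abstract}

{\let\thefootnote\relax\footnotetext{Keywords: Bayesian networks, aggregation of states, description length, consistency.\\ AMS Subject classification: 62B10, 62H22, 68P30.}}

\section{Introduction}

A Bayesian network specifies the distribution of random variables $X_1,\ldots,X_n$ through a directed acyclic graph and a factorization
\begin{equation}\label{factor}
p(x_1,\ldots,x_n)=\prod_{i=1}^n p(x_i\mid\pi_i),
\end{equation}
in which $\pi_i$ is the value of the vector $\Pi_i$ of parents of node $i$. Grouping the values of a node saves parameters, but it may also erase dependence. For example, in the network $X_1\to X_2$, two values of $X_1$ can be merged harmlessly only if they give $X_2$ the same distribution.

Friedman and Goldszmidt \cite{FG} weigh the saving against the loss with a minimum description length score. The score can be minimized by dynamic programming in cubic time (see \cite{CWK}), and greedy merging of states under related scores is studied in \cite{EF}. Corcoran, Tran and Levine \cite{CTL} propose to test each threshold just once, against the finest discretization. Their main result \cite[Section 5]{CTL} is that, for large samples with a correct discretization, this search finds the global minimum and recovers that discretization.

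Their proof, the only one known to us, analyzes one merge in a two-node network with the log-sum inequality. It then iterates by viewing the merged data as a new instance, differentiates the penalty to study its monotonicity, and extends the calculation to parents and to children with other parents. The closest related result is that of Garc\'{\i}a and Gonz\'alez-L\'opez \cite{GG} on merging states of a Markov chain under the Bayesian Information Criterion. They too analyze a single merge by convexity, and they give the consistency of the pairwise test and of the global optimum as two theorems.

In this paper we compute one limit that contains both statements. No iteration over merges, monotonicity of the penalty, or division into types of network is needed. The ingredients are classical. The link between lossless grouping and sufficiency goes back to Kullback and Leibler \cite{KL}. Measuring the cost of grouping by an average divergence is familiar from \cite{TPB} and \cite{DMK}, and the special role of thresholds at which a conditional distribution changes is known from \cite{ER}. Playing a loss proportional to the sample size against a logarithmic penalty is the usual consistency argument for the criterion of Schwarz (\cite{S}, \cite{H}). Our contribution is the short proof assembled from them, which occupies Sections \ref{s:info} and \ref{s:lead}. Section \ref{s:more} gives supplements on which that proof does not depend.

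\section{The Description Length of a Discretization}

Fix a graph on variables with fixed finite ranges. The node to be discretized is $X=X_1$, with values $1,\ldots,m_1$, where $m_1\ge2$. We write $W=(X_2,\ldots,X_n)$ for the other nodes and $\ph=\ph_m$ for the empirical distribution of $m$ observations of $(X,W)$. The number of configurations of a vector $V$ is $\|V\|$, the empty vector being a constant. Logarithms written $\log$ are to base $2$.

Threshold $r$, for $1\le r<m_1$, lies between the values $r$ and $r+1$. We identify a discretization with the set $R$ of thresholds that it \emph{removes}. It has $k=m_1-|R|$ bins, and $x^R$ denotes the bin containing $x$.

The score has one information term for node $1$ and one for each of its children. Let $j$ run over these nodes, and put
\[
(Z_1,Y_1)=(\Pi_1,\emptyset),\qquad (Z_j,Y_j)=(X_j,\ \Pi_j\setminus\{X\})\quad\text{for a child } j.
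\]
For a distribution $p$, the information terms then add up to
\[
J_p(R)=\sum_j I_p\bigl(Z_j,(X^R,Y_j)\bigr),\qquad\text{where}\quad I_p(U,V)=E_p\log\frac{p(U\mid V)}{p(U)}.
\]
This is a continuous function of $p$, since each mutual information is a signed sum of three entropies. The local description length score of \cite{FG}, as given in \cite[Section 4]{CTL}, is
\begin{equation}\label{score}
DL(R)=g(k)+\tfrac12\bigl(ck-\|\Pi_1\|\bigr)\log m-mJ_{\ph}(R).
\end{equation}
Here, with $H$ the binary entropy function,
\[
g(k)=(m_1-1)H\Bigl(\frac{k-1}{m_1-1}\Bigr)+\log k,\qquad
c=\|\Pi_1\|+\sum_{\text{children }j}\|Y_j\|\bigl(\|X_j\|-1\bigr).
\]
All that the proof uses about $g$ and $c$ is that they do not depend on $m$ and that $c>0$. The latter is automatic with our conventions and is assumed in \cite{CTL}.

\section{Finding the Smallest Score}

\subsection*{The Search Strategy}

The rule of Corcoran, Tran and Levine is the following.
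\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
\centering Remove exactly those thresholds $r$ for which $DL(\{r\})\le DL(\emptyset)$.
\end{minipage}}
\end{center}

Write $p_j(\cdot\mid x,y)$ for the distribution of $Z_j$ given $X=x$ and $Y_j=y$. It is defined when that event has positive probability. A set $S$ of thresholds is the \emph{correct discretization} for $p$, and its members are \emph{superfluous}, if two conditions hold.
\begin{itemize}
\item[(A)] For all $j$ and $y$, the distribution $p_j(\cdot\mid x,y)$, where defined, depends on $x$ only through $x^S$.
\item[(B)] For each threshold $r\notin S$, there are $j$ and $y$ such that $p_j(\cdot\mid r,y)$ and $p_j(\cdot\mid r+1,y)$ are defined and different.
\end{itemize}

The ideal situation in \cite{CTL} is that of ``exploded'' data. One starts from a table $p^0$ and splits each value of node $1$ into a run of new values in fixed proportions. If $S$ is the set of thresholds inside the runs, the new table is
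\begin{equation}\label{explode}
p(x,w)=q(x)\,p^0(x^S,w),
\end{equation}
where $q$ is positive and sums to one on each run. The factor $q(x)$ cancels when we condition on $X=x$, so (A) holds. Condition (B) is the assumption in \cite{CTL} that the original values are distinguishable, required here only of neighbors. Removing $S$ restores the original data. The result of \cite{CTL} is thus the last sentence of the following theorem.

\begin{theorem}\label{main}
Fix $S$. Suppose that every $\ph_m$ satisfies \textup{(A)} and that, as $m\to\infty$, $\ph_m$ converges to a distribution $p$ satisfying \textup{(B)}. Then, for every $R$,
\begin{equation}\label{limit}
\frac{DL(R)-DL(\emptyset)}{\frac12c\log m}\ \longrightarrow\
\begin{cases}-|R|,& R\subseteq S,\\ +\infty,&\text{otherwise.}\end{cases}
\end{equation}
For all large $m$, the search returns $S$, and $S$ is the unique minimizer of $DL$ among all $2^{m_1-1}$ discretizations.
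\end{theorem}

The hypothesis covers estimated probabilities that are held fixed as $m$ grows. By the law of large numbers, it also covers, almost surely, the exact explosion (\ref{explode}) of a growing random sample from a network with distinguishable values.

\subsection{The Information Terms}\label{s:info}

For distributions $a$ and $b$ on a finite set, let $\KL(a\,\|\,b)=\sum a(z)\log\bigl(a(z)/b(z)\bigr)$, summed over $a(z)>0$. Applying $\ln t\le t-1$, which is strict for $t\ne1$, to $t=b(z)/a(z)$ shows that $\KL(a\,\|\,b)>0$ unless $a=b$.

By the definition of $J_p$, the information lost in removing $R$ is
\begin{align}
L_p(R):=J_p(\emptyset)-J_p(R)
&=\sum_j E_p\log\frac{p_j(Z_j\mid X,Y_j)}{p_j(Z_j\mid X^R,Y_j)}\nonumber\\
&=\sum_j E_p\,\KL\bigl(p_j(\cdot\mid X,Y_j)\,\big\|\,p_j(\cdot\mid X^R,Y_j)\bigr)\ \ge\ 0.\label{loss}
\end{align}
Here $p_j(\cdot\mid x^R,y)$, the distribution of $Z_j$ given $X\in x^R$ and $Y_j=y$, is a weighted average of the $p_j(\cdot\mid x',y)$ over $x'$ in the bin $x^R$.

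If $R\subseteq S$, each bin of $R$ lies in a bin of $S$. Under (A), the distributions being averaged are then equal, so every divergence in (\ref{loss}) vanishes. If instead $R$ contains some $r\notin S$, then $r$ and $r+1$ share a bin. The two different distributions supplied by (B) cannot both equal the average for that bin, so a divergence of positive weight is positive. Thus
\begin{equation}\label{dich}
\text{(A) gives } L_p(R)=0\ \text{ for } R\subseteq S,\qquad
\text{(B) gives } L_p(R)>0\ \text{ for } R\not\subseteq S.
\end{equation}
In particular, the correct discretization retains maximal information with the fewest thresholds.

\subsection{The Leading Terms}\label{s:lead}

Put $\lambda=\frac12c\log m$. From (\ref{score}),
\begin{equation}\label{ratio}
\frac{DL(R)-DL(\emptyset)}{\lambda}
=-|R|+\frac{m}{\lambda}\,L_{\ph}(R)+\frac{g(m_1-|R|)-g(m_1)}{\lambda}.
\end{equation}
The last term tends to zero. If $R\subseteq S$, the middle term is zero by (\ref{dich}) applied to $\ph$. Otherwise $L_{\ph}(R)\to L_p(R)>0$ by continuity and (\ref{dich}), and the middle term tends to infinity. This proves (\ref{limit}).

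For $R=\{r\}$ the limit is $-1$ if $r\in S$ and $+\infty$ if not, so the search eventually returns $S$. Among the finitely many sets $R$, the limit is smallest at $R=S$ and nowhere else, so $S$ is eventually the unique minimizer. Theorem \ref{main} is proved.\done

\medskip
To illustrate, take the example of \cite{CTL} with correct discretization $12|345|6$, so that $S=\{1,3,4\}$. The five single removals have limits $-1$, $+\infty$, $-1$, $-1$, $+\infty$. Eight of the $32$ discretizations have a finite limit, and only $12|345|6$ reaches $-3$.

\subsection{Finite Samples and Less Ideal Data}\label{s:more}

Identity (\ref{ratio}) also says how large $m$ should be for a single data set. Suppose that $\ph$ satisfies (A) and (B), and let $\delta>0$ be the least $L_{\ph}(R)$ over $R\not\subseteq S$, with $\delta=\infty$ if there is no such $R$. Then the search returns the unique minimizer $S$ as soon as
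\[
\lambda\ge\log(6m_1)\qquad\text{and}\qquad m\delta\ge2m_1\lambda.
\]
Indeed, $H$ is concave and symmetric, so
\[
|g(k+1)-g(k)|\le(m_1-1)H\Bigl(\frac1{m_1-1}\Bigr)+1\le\log\bigl(2e(m_1-1)\bigr)<\lambda.
\]
Each removal therefore lowers the first two terms of (\ref{score}), taken together, by an amount in $(0,2\lambda)$. Hence $DL(R)$ decreases strictly with $|R|$ on subsets of $S$, and exceeds $DL(\emptyset)$ for every other $R$.

If the explosion is performed at random, or the data are sampled directly, then (A) holds for $p$ but only approximately for $\ph$. This case is examined by simulation in \cite[Section 6]{CTL}. The same limit handles it, with the help of an iterated logarithm estimate of the kind used by Nishii \cite{N}; compare \cite{GG} for Markov chains.

\begin{proposition}\label{sampled}
Let the observations be independent with distribution $p$, and let every value of $X$ have positive probability.
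\begin{enumerate}
\item[\textup{(i)}] If $p$ and $S$ satisfy \textup{(A)} and \textup{(B)}, the conclusions of Theorem \ref{main} hold almost surely.
\item[\textup{(ii)}] If $p$ factors as in \textup{(\ref{factor})} for the graph used in the score, then \textup{(A)} and \textup{(B)} hold with
\[
S=\{r:\ p(w\mid X=r)=p(w\mid X=r+1)\text{ for all }w\}.
\]
\end{enumerate}
\end{proposition}

\noindent\emph{Proof.} (i) Almost surely $\ph\to p$, so the only step of Section \ref{s:lead} to be replaced is the treatment of the middle term of (\ref{ratio}) for $R\subseteq S$. Consider the open simplex of distributions $p'$ with the same support as $p$. Almost surely it contains $\ph$ for all large $m$. On it $p'\mapsto L_{p'}(R)$ is smooth, being a signed sum of terms $t\log t$ with $t$ a positive linear function of $p'$. This function is nonnegative by (\ref{loss}) and vanishes at $p$ by (\ref{dich}). Its derivative at $p$ is therefore zero, and $L_{\ph}(R)=O(|\ph-p|^2)$.

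By the law of the iterated logarithm \cite[Section VIII.5]{F}, the relative frequency of an event in $m$ independent trials is almost surely within $O(\sqrt{(\log\log m)/m})$ of its probability. Hence $mL_{\ph}(R)=O(\log\log m)=o(\lambda)$, as required.

(ii) The distribution of $W$ given $X=x$ depends only on $x^S$, which gives (A). Suppose that no $j$ and $y$ as in (B) exist for some threshold $r$. We must show that $r\in S$.

In (\ref{factor}), conditional distributions at parent configurations of probability zero may be chosen freely: any choice yields a distribution that agrees with $p$ on the support of $p$, and hence everywhere. We may therefore take the factor of each child to be the same at $X=r$ as at $X=r+1$. The case $j=1$ gives $p(\pi_1\mid X=r)=p(\pi_1\mid X=r+1)$. Now $p(w\mid x)=0$ when $p(\pi_1)=0$, and otherwise
\[
p(w\mid x)=\frac{p(\pi_1\mid x)}{p(\pi_1)}\prod_{i\ge2}p(x_i\mid\pi_i).
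\]
Every factor is the same at $x=r$ as at $x=r+1$, so $r\in S$.\done

\section{Conclusions}

The single removals and the global minimum point to the same thresholds because both are governed by the limit (\ref{limit}). This gives the theorem of Corcoran, Tran and Levine for an arbitrary graph. With Proposition \ref{sampled}, it also shows that the search is almost surely eventually exact for data sampled from any finite Bayesian network and scored with the generating graph.

For other graphs some hypothesis is needed. It is enough that every $p_j(\cdot\mid x,y)$ be defined, since the thresholds with no witness for (B) then form a set $S$ satisfying (A). But let $X_1$ be uniform on $\{1,2,3\}$, let $X_2$ and $X_3$ be the indicators of $X_1=2$ and $X_1=3$, and score with the graph $X_1\to X_3\leftarrow X_2$. Neither single removal loses information, so for large $m$ the search makes both. Together they lose $2/3$ of a bit per observation, and the search returns the worst of the four discretizations.

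Finally, as in the result of \cite{CTL}, the graph and the number $m_1$ stay fixed while the sample grows. We make no claim about continuous data, for which $m_1=m$.

\begin{thebibliography}{99}\small

\bibitem{CWK} Y.-C. Chen, T.A. Wheeler and M.J. Kochenderfer. Learning discrete Bayesian networks from continuous data. arXiv:1512.02406, 2015.

\bibitem{CTL} J.N. Corcoran, D. Tran and N.D. Levine. An efficient search strategy for aggregation and discretization of attributes of Bayesian networks using minimum description length. arXiv:1404.0752, 2014.

\bibitem{DMK} I.S. Dhillon, S. Mallela and R. Kumar. A divisive information-theoretic feature clustering algorithm for text classification. \emph{Journal of Machine Learning Research}, 3:1265--1287, 2003.

\bibitem{EF} G. Elidan and N. Friedman. Learning the dimensionality of hidden variables. In \emph{Uncertainty in Artificial Intelligence}, 2001. arXiv:1301.2269.

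\bibitem{ER} T. Elomaa and J. Rousu. Linear-time preprocessing in optimal numerical range partitioning. \emph{Journal of Intelligent Information Systems}, 18:55--70, 2002.

\bibitem{F} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume I, third edition. Wiley, 1968.

\bibitem{FG} N. Friedman and M. Goldszmidt. Discretizing continuous attributes while learning Bayesian networks. In \emph{International Conference on Machine Learning}, pages 157--165, 1996.

\bibitem{GG} J.E. Garc\'{\i}a and V.A. Gonz\'alez-L\'opez. Minimal Markov models. arXiv:1002.0729, 2010.

\bibitem{H} D.M.A. Haughton. On the choice of a model to fit data from an exponential family. \emph{Annals of Statistics}, 16:342--355, 1988.

\bibitem{KL} S. Kullback and R.A. Leibler. On information and sufficiency. \emph{Annals of Mathematical Statistics}, 22:79--86, 1951.

\bibitem{N} R. Nishii. Maximum likelihood principle and model selection when the true model is unspecified. \emph{Journal of Multivariate Analysis}, 27:392--403, 1988.

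\bibitem{S} G. Schwarz. Estimating the dimension of a model. \emph{Annals of Statistics}, 6:461--464, 1978.

\bibitem{TPB} N. Tishby, F.C. Pereira and W. Bialek. The information bottleneck method. arXiv:physics/0004057, 2000.

\end{thebibliography}

\end{document}
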